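\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[A large dam with water costs]{Optimal control of a large dam
with water costs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dam of large capacity $L$ receives compound Poisson input. Emptiness
and overflow are charged at positive rates proportional to $L$, and the
cost of water is bounded, non-increasing in the level, and has a
limiting profile. The control is the load $\rho_1$ in the normal state.
Third moments are bounded, the limiting second moment of the release
time is prescribed, and the load above the upper level is fixed and less
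than one. We give a short proof of Abramov's theorem that the
asymptotically optimal value of $\lim L(\rho_1-1)$ exists and is unique.
One renewal equation gives the limiting cost on both sides of
$\rho_1=1$, and a sign argument shows that this cost has only one
stationary point. No exponential moments are needed. One formula to
which the original statement refers has to be corrected.
\end{abstract}
\maketitle

\section{Introduction}\label{Introduction}

Consider a dam whose water level $L_t$ is a nonnegative integer, the
levels $1,\ldots,L$ being \emph{normal}. Water arrives at the points of
a Poisson process of rate $\lambda$, in independent batches distributed
as a positive integer random variable $\varsigma$ with mean $m$. While
the dam is not empty, it releases one unit after another. In the
language of queues, each release is a \emph{service}. A service that
begins at a normal level has the distribution function $B_1$, and so has
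the first service of a busy period. All other services have the
distribution function $B_2$. Write
\[
\rho_k=\lambda m\int_0^\infty x\dd B_k(x)\quad(k=1,2),\qquad
\rho_{1,l}=\lambda^l\int_0^\infty x^l\dd B_1(x)\quad(l=2,3).
\]
Let $p_1$, $q_i$ and $p_2$ be the stationary probabilities that the dam
is empty, that its level is $i$, and that a $B_2$-service is in
progress. The problem, posed by Abramov \cite{A09}, is to choose $B_1$
so as to minimize
\begin{equation}\label{J}
J=j_1Lp_1+j_2Lp_2+\sum_{i=1}^Lc_iq_i
\end{equation}
in the limit $L\to\infty$. The first two terms are the damage costs, and
$c_i$ is the cost of water at level $i$.

The following assumptions are in force throughout.

\smallskip
(H1) The input process, $B_2$ and the constants $j_1,j_2>0$ do not
depend on $L$. Moreover, $\E\varsigma^3<\infty$ and $0<\rho_2<1$.

(H2) The costs $c_1\geq\ldots\geq c_L>0$ may depend on $L$, with $c_1$
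fixed. There is a non-increasing function $c$ such that
$c_{\lceil Lx\rceil}\to c(x)$ for almost all $x\in(0,1)$.

(H3) A constant $\widetilde\rho_{1,2}\geq m^{-2}$ is given. A
\emph{control} is a sequence of distributions $B_1$ with finite positive
means, indexed by $L$, such that $\rho_{1,2}\to\widetilde\rho_{1,2}$ and
$\limsup\rho_{1,3}<\infty$ along every subsequence on which
$L(\rho_1-1)$ has a finite limit.

\smallskip
These are the conditions of \cite{A09}, without the exponential moments
required there when $\rho_1<1$. The convergence in (H2) is implicit in
\cite{A09}; see Remark \ref{profile}. Every positive sequence
$\rho_1(L)$ is realized by a control: it is enough to rescale one
distribution with mean $1/(\lambda m)$, second moment
$\widetilde\rho_{1,2}/\lambda^2$ and finite third moment.

The problem with ordinary Poisson input and no water costs was
introduced in \cite{A07}. For the present model, the main result of
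\cite{A09} (Theorem 6.4) says that there is a unique solution, which is
either $\rho_1=1$, or $\rho_1=1+\delta$, or $\rho_1=1-\delta$, where
$\delta L$ tends to a definite positive constant. The proof there treats
these three cases separately, by means of asymptotic theorems of
Tak\'acs, Postnikov, Hardy--Littlewood and Willmot. It then studies the
water costs through inequalities for monotone sequences and analytic
continuation. The later and longer treatment \cite{A19} introduces the
signed parameter $C=\lim L(\rho_1-1)$, which we adopt. It retains the
three cases and the Tauberian theorems, and approaches uniqueness
through the second derivative of the limiting cost.

We prove the theorem by answering two questions.

\smallskip
$\bullet$ \emph{What is the limit of $J$?} We count the services that
begin at each level during a busy period. Their means satisfy a single
renewal equation, in which the initial batch is just the free term. A
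first-order expansion of its transform gives the limit for all real $C$
at once.

$\bullet$ \emph{Why is the minimum unique?} The limit is a ratio of two
Laplace transforms. Since a monotone function crosses any constant at
most once, every stationary point of this ratio is a strict global
minimum. No convexity is needed.

\smallskip
The main proof quotes two textbook results, the renewal-reward theorem
and the continuity theorem for Laplace transforms. The ideas have the
following origins. Lemma \ref{balance} is from \cite{A07,A09}, and is
reproved here. Lemma \ref{crossing} is the usual level-crossing argument
for queues of $M/G/1$ type, and its recurrence is a variant of that of
Tak\'acs \cite{Takacs} used in \cite{A09}. Expanding a transform in
heavy traffic goes back to Kingman \cite{Kingman}. The truncated
exponential law that results is familiar; Miyazawa \cite{Miyazawa}
obtains it for a two-level queue with both loads close to one. The
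device in Lemma \ref{sign} is that of Laguerre's proof of Descartes'
rule of signs (see \cite[Part V]{PS} and \cite{Karlin}).

Two points in \cite{A09} need care. First, the expression printed there
for the limit of $J$ when $\rho_1=1-\delta$ is incorrect, and we prove
the theorem with the true limit (Remark \ref{correction}). Second, $p_2$
is described there both as above and as
$\lim_{t\to\infty}\Pr\{L_t>L\}$. These quantities differ. The formulae
of \cite{A09} use the first, but we prove the theorem for both.

The paper is arranged as follows. Section \ref{Method} contains the
exact relations for a busy period. Section \ref{Asymptotic} gives the
limits of the stationary probabilities, and Section \ref{Objective} that
of the objective function. The main result, Theorem \ref{main}, is
proved in Section \ref{Solution}. The last two sections are supplements:
Section \ref{Other} treats the second definition of $p_2$, and Section
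\ref{Example} the case of linear costs.

\section{Method of analysis}\label{Method}

In this section $L$ is fixed. Let $\nu$ be the number of services in a
busy period, $X_i$ the level at which the $i$th of them begins, and
$A_i$ the input during that service. Then $X_1$ is distributed as
$\varsigma$, and
\begin{equation}\label{chain}
X_{i+1}=X_i-1+A_i\quad(1\leq i\leq\nu),\qquad X_{\nu+1}=0.
\end{equation}
The mean input during a $B_k$-service is $\rho_k$. We write $A$ for the
input during a generic $B_1$-service.

An idle period and the following busy period form a regeneration cycle,
whose length is nonlattice. By the renewal-reward theorem
\cite[Chapter VI]{Asmussen}, if the mean cycle length is finite, then
the limiting probability of a set of states exists and equals the mean
time spent in that set per cycle, divided by the mean cycle length.

\subsection{Exact formulae for $p_1$ and $p_2$}
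Let $N_k$ be the mean number of $B_k$-services in a busy period, and let
$N=N_1+N_2$.

\begin{lem}\label{balance}
The mean cycle length is $N/(\lambda m)<\infty$, and
\begin{equation}\label{p}
(1-\rho_2)N_2=m+(\rho_1-1)N_1,\qquad
p_1=\frac mN,\qquad p_2=\frac{\rho_2N_2}{N}.
\end{equation}
\end{lem}

\begin{proof}
Whenever $X_i\leq L$, the busy period ends within $L$ services with
conditional probability at least $\Pr\{A=0\}^L>0$. Hence $N_1<\infty$.
If $N_2(n)$ is the mean number of $B_2$-services among the first
$\nu\wedge n$ services, then \eqref{chain} gives
\[
0\leq\E X_{(\nu\wedge n)+1}\leq m+\rho_1N_1-(1-\rho_2)N_2(n),
\]
so that $N_2<\infty$. Taking expectations in
$\nu=X_1+\sum_{i\leq\nu}A_i$, we get $N=m+\rho_1N_1+\rho_2N_2$, which is
the first identity. The mean times per cycle spent idle, in
$B_1$-services and in $B_2$-services are $m$, $\rho_1N_1$ and
$\rho_2N_2$, each divided by $\lambda m$. The other claims follow.
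\end{proof}

Dividing the first identity in \eqref{p} by $N$, we also have
\begin{equation}\label{flow}
(\rho_1-1)\Bigl(1-\frac{p_2}{\rho_2}\Bigr)
=\frac{1-\rho_2}{\rho_2}\,p_2-p_1.
\end{equation}

\subsection{A renewal equation and the probabilities $q_i$}
For $1\leq n\leq L$, let $u_n$ be the mean number of services in a busy
period that begin at level $n$. Thus
\begin{equation}\label{N1}
N_1=u_1+\ldots+u_L+\Pr\{\varsigma>L\}.
\end{equation}
Put $a_j=\Pr\{A>j\}$ for $j\geq0$. Let $b_1=\rho_1/(\lambda m)$ be the
mean of $B_1$, and let $Y$ be the input during an independent time with
density $(1-B_1(x))/b_1$.

\begin{lem}\label{crossing}
For $1\leq n\leq L$,
\begin{gather}
u_n=\Pr\{\varsigma\geq n\}+\sum_{k=1}^nu_ka_{n-k},\label{renewal}\\
q_n=\frac{\rho_1w_n}{N},\quad\text{where}\quad
w_n=\sum_{k=1}^nu_k\Pr\{Y=n-k\}.\label{q}
\end{gather}
\end{lem}

\begin{proof}
The sequence $0,X_1,\ldots,X_\nu,0$ leaves the set $[n,\infty)$ as often
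as it enters it. It leaves when $X_i=n$ and $A_i=0$. It enters when
$X_1\geq n$, and when $X_i=k<n$ and $A_i>n-k$. Taking expectations,
\[
u_n(1-a_0)=\Pr\{\varsigma\geq n\}+\sum_{k=1}^{n-1}u_ka_{n-k},
\]
which is \eqref{renewal}. The level does not fall while a service is in
progress. A service begun at a level $k\leq n$ spends at level $n$ the
mean time
\[
\int_0^\infty\Pr\{\text{the input in }(0,x]\text{ is }n-k\}\,
(1-B_1(x))\dd x=b_1\Pr\{Y=n-k\}.
\]
So the mean time per cycle at level $n$ is $b_1w_n$, and \eqref{q}
follows.
\end{proof}

\section{Asymptotic theorem for the stationary probabilities}
\label{Asymptotic}

\subsection{Preliminaries}
We use the continuity theorem in the following form.

\begin{lem}[Feller {\cite[Section XIII.1, Theorem 2a]{Feller}}]
\label{continuity}
Let $\mu_L$ and $\mu$ be measures on $[0,\infty)$ such that
$\int e^{-sx}\mu_L(\mathrm{d}x)\to\int e^{-sx}\mu(\mathrm{d}x)<\infty$
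for all sufficiently large $s$. Then $\mu_L[0,x]\to\mu[0,x]$ whenever
$\mu\{x\}=0$.
\end{lem}

Conditioning on the length of the time interval, we find
\[
\E A=\rho_1,\qquad
\E A(A-1)=m^2\rho_{1,2}+\rho_1\frac{\E\varsigma^2-m}{m},\qquad
\E Y=\frac{m^2\rho_{1,2}}{2\rho_1}.
\]
Likewise, $\E A^3$ and $\rho_1\E Y^2$ are linear combinations of
$\rho_1$, $\rho_{1,2}$ and $\rho_{1,3}$ with fixed coefficients. Put
\[
\kappa=\frac{\widetilde\rho_{1,2}m^3+\E\varsigma^2-m}{2m}>0.
\]
If $L(\rho_1-1)$ has a finite limit, then (H3) gives $\E A^3=O(1)$ and
$\E Y^2=O(1)$, and
\begin{equation}\label{moments}
\sum_ja_j=\rho_1,\qquad
\sum_jja_j=\tfrac12\E A(A-1)\to\kappa,\qquad
\sum_jj^2a_j\leq\E A^3=O(1).
\end{equation}

\subsection{The limits of $p_1$, $p_2$ and $q_i$}
For real $\theta$ write $Z(\theta)=\int_0^1e^{\theta x}\dd x$, so that
$1+\theta Z(\theta)=e^\theta$.

\begin{thm}\label{limits}
Suppose that a control satisfies $L(\rho_1-1)\to C\in\mathbb R$,
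possibly along a subsequence, and put $\theta=C/\kappa$. Then, along the
same sequence,
\[
Lp_1\to\frac{\kappa}{Z(\theta)},\qquad
Lp_2\to\frac{\rho_2}{1-\rho_2}\cdot\frac{\kappa e^\theta}{Z(\theta)},
\]
and, uniformly in $x\in[0,1]$,
\[
\sum_{1\leq i\leq Lx}q_i\to
F(x):=\frac1{Z(\theta)}\int_0^xe^{\theta y}\dd y.
\]
\end{thm}

\begin{proof}
Since $a_0<1$, recurrence \eqref{renewal} defines $u_n\geq0$ for all
$n\geq1$. We define $w_n$ for all $n\geq1$ by the sum in \eqref{q}. Fix
$s>\max(\theta,0)$, and put $z=e^{-s/L}$, $a(z)=\sum_{j\geq0}a_jz^j$ and
$r(z)=\sum_{n\geq1}\Pr\{\varsigma\geq n\}z^n$. Then $r(z)\to m$. By
\eqref{moments} and the inequality $|1-e^{-t}-t|\leq t^2/2$ for
$t\geq0$,
\[
L(1-a(z))=L(1-\rho_1)+s\sum_jja_j+O(1/L)\to\kappa(s-\theta)>0.
\]
In particular, $a(z)<1$ for large $L$. By \eqref{renewal}, every partial
sum $S$ of $\sum u_nz^n$ satisfies $S\leq r(z)+a(z)S$. So the series
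converges, and \eqref{renewal} gives
\[
\frac1L\sum_{n\geq1}u_ne^{-sn/L}=\frac{r(z)}{L(1-a(z))}
\to\frac{m}{\kappa(s-\theta)}
=\frac m\kappa\int_0^\infty e^{-sy}e^{\theta y}\dd y.
\]
Replacing $u_n$ by $w_n$ multiplies the left-hand side by
$\E e^{-sY/L}$, which tends to $1$ because $\E Y=O(1)$. Apply Lemma
\ref{continuity} to the measures with masses $u_n/L$, and then $w_n/L$,
at the points $n/L$. For every $x\geq0$ we obtain
\begin{equation}\label{sums}
\lim_{L\to\infty}\frac1L\sum_{n\leq Lx}u_n
=\lim_{L\to\infty}\frac1L\sum_{n\leq Lx}w_n
=\frac m\kappa\int_0^xe^{\theta y}\dd y.
\end{equation}
By \eqref{N1}, $N_1/L\to mZ(\theta)/\kappa$. Hence, by \eqref{p},
\begin{equation}\label{N}
(1-\rho_2)N_2\to m+m\theta Z(\theta)=me^\theta,\qquad
\frac NL\to\frac{mZ(\theta)}{\kappa}.
\end{equation}
Substitution in \eqref{p} and \eqref{q} gives the three limits. The last
one is uniform, because the functions are monotone in $x$ and $F$ is
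continuous.
\end{proof}

\section{Objective function}\label{Objective}

Define
\begin{equation}\label{Phi}
\Phi(\theta)=
\frac{\alpha+\beta e^\theta+\int_0^1c(x)e^{\theta x}\dd x}{Z(\theta)},
\qquad\alpha=\kappa j_1,\quad\beta=\kappa j_2\frac{\rho_2}{1-\rho_2}.
\end{equation}

\begin{prop}\label{objective}
Under the assumptions of Theorem \ref{limits}, $J\to\Phi(C/\kappa)$.
\end{prop}

\begin{proof}
The damage costs in \eqref{J} are covered by Theorem \ref{limits}. For
the water costs, put $\Delta_i=q_1+\ldots+q_i-F(i/L)$ and $c_{L+1}=0$.
Summation by parts gives
\[
\Bigl|\sum_{i=1}^Lc_iq_i-\int_0^1c_{\lceil Lx\rceil}\dd F(x)\Bigr|
=\Bigl|\sum_{i=1}^L(c_i-c_{i+1})\Delta_i\Bigr|
\leq c_1\max_i|\Delta_i|\to0.
\]
The integral tends to $\int_0^1c\dd F$ by (H2) and bounded convergence.
\end{proof}

As in \cite{A09}, let $J^{\mathrm{upper}}(C)$ and
$J^{\mathrm{lower}}(C)$ denote the limits of $J$ for $\rho_1=1+\delta$
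and $\rho_1=1-\delta$ respectively, where $\delta L\to C\geq0$. They are
the two halves of one function:
\begin{equation}\label{halves}
J^{\mathrm{upper}}(C)=\Phi(C/\kappa),\qquad
J^{\mathrm{lower}}(C)=\Phi(-C/\kappa).
\end{equation}

The next two remarks compare our setting with that of \cite{A09}. The
proofs do not depend on them.

\begin{rem}\label{profile}
The functional $J^{\mathrm{upper}}$ of \cite{A09} is written in terms of
the limits of $L^{-1}\sum_{j<L}c_{L-j}(1-\theta/L)^j$ for $\theta>0$, so
the theorem there presupposes that these limits exist. This implies the
convergence in (H2). Indeed, by Helly's theorem every subsequence of the
functions $c_{\lceil Lx\rceil}$ has a further subsequence that converges
pointwise to a non-increasing function $c$. The limits above then equal
$e^{-\theta}\int_0^1c(x)e^{\theta x}\dd x$. These numbers determine $c$
almost everywhere, so all subsequential limits agree outside one
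countable set.
\end{rem}

\begin{rem}\label{correction}
Formulae \eqref{halves} agree with Propositions 5.1--5.3 of \cite{A09},
except for the damage term of $J^{\mathrm{lower}}$. This term is
\[
C\,\frac{j_1e^{C/\kappa}+j_2\frac{\rho_2}{1-\rho_2}}{e^{C/\kappa}-1},
\quad\text{and not}\quad
C\Bigl[j_1e^{\kappa/C}
+j_2\frac{\rho_2}{1-\rho_2}\bigl(e^{\kappa/C}-1\bigr)\Bigr].
\]
The printed expression tends to infinity as $C\downarrow0$, whereas the
proof of Theorem 6.4 in \cite{A09} uses
$J^{\mathrm{lower}}(0)=J^{\mathrm{upper}}(0)$. That theorem must
therefore be read with $J^{\mathrm{lower}}$ equal to the actual limit of
$J$. The asymptotic analysis is reworked in \cite{A19}, and we claim no
priority for the corrected formula.
\end{rem}

\section{Solution to the control problem and its properties}
\label{Solution}

\begin{lem}\label{sign}
Let $\alpha,\beta>0$, and let $c$ be bounded and non-increasing on
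$(0,1)$. Then there is a real $\theta^*$ such that the ratio $\Phi$ in
\eqref{Phi} satisfies $\Phi'<0$ on $(-\infty,\theta^*)$ and $\Phi'>0$ on
$(\theta^*,\infty)$.
\end{lem}

\begin{proof}
The term $(\alpha+\beta e^\theta)/Z(\theta)$ tends to infinity as
$|\theta|\to\infty$, and the rest of $\Phi$ is bounded. So $\Phi$
attains its minimum, and $\Phi'$ has a zero.

Let $\theta^*$ be any zero of $\Phi'$, and put $M=\Phi(\theta^*)$.
Choose $\xi\in[0,1]$ such that $c\geq M$ on $(0,\xi)$ and $c\leq M$ on
$(\xi,1)$. The function
\begin{align*}
G(\theta)&=e^{-\xi\theta}Z(\theta)\,(\Phi(\theta)-M)\\
&=\alpha e^{-\xi\theta}+\beta e^{(1-\xi)\theta}
+\int_0^1(c(x)-M)e^{(x-\xi)\theta}\dd x
\end{align*}
satisfies $G(\theta^*)=G'(\theta^*)=0$, and
\begin{equation}\label{key}
e^{-(1-\xi)\theta}G'(\theta)=\beta(1-\xi)-\alpha\xi e^{-\theta}
-\int_0^1(c(x)-M)(\xi-x)\,e^{-(1-x)\theta}\dd x.
\end{equation}
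The weight $(c(x)-M)(\xi-x)$ is nonnegative. It does not vanish almost
everywhere, since otherwise $G(\theta^*)>0$. Hence the right-hand side
of \eqref{key} is strictly increasing in $\theta$. Thus $G'$ is negative
to the left of $\theta^*$ and positive to the right, and so
$G(\theta)>0$, that is, $\Phi(\theta)>M$, for all $\theta\neq\theta^*$.

Every zero of $\Phi'$ is therefore the strict global minimum point of
$\Phi$. So there is only one zero, and $\Phi'$ has the stated signs.
\end{proof}

We can now state and prove the main theorem. Put $C^*=\kappa\theta^*$
and $J^*=\Phi(\theta^*)$.

\begin{thm}\label{main}
Under \textup{(H1)--(H3)} the control problem has a unique solution:
every control satisfies $\liminf_{L\to\infty}J\geq J^*$, and $J\to J^*$
if and only if $L(\rho_1-1)\to C^*$.

The functionals $J^{\mathrm{upper}}$ and $J^{\mathrm{lower}}$ have
unique minimum points $\overline C$ and $\underline C$ in $[0,\infty)$,
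and at least one of these points is zero. The solution is as follows.

\textup{(1)} If $\underline C>0$, it is $\rho_1=1-\delta$ with
$\delta L\to\underline C$.

\textup{(2)} If $\overline C>0$, it is $\rho_1=1+\delta$ with
$\delta L\to\overline C$.

\textup{(3)} If $\overline C=\underline C=0$, it is $\rho_1=1$, up to a
term $o(1/L)$.
\end{thm}

\begin{proof}
If $L(\rho_1-1)\to C^*$, then $J\to J^*$ by Proposition \ref{objective}.
Now take any control, and any subsequence along which $J$ has a finite
limit $\ell$. Along it, $p_1$ and $p_2$ are $O(1/L)$ by \eqref{J}, so
$L(\rho_1-1)$ is bounded by \eqref{flow}. For each limit point $C$ of
this bounded sequence, Proposition \ref{objective} and Lemma \ref{sign}
give $\ell=\Phi(C/\kappa)\geq J^*$, with equality only if $C=C^*$. This
proves the first assertion.

By \eqref{halves} and Lemma \ref{sign}, the minimum points are unique
and equal $\overline C=\max(C^*,0)$ and $\underline C=\max(-C^*,0)$.
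Cases (1), (2) and (3) are the cases $C^*<0$, $C^*>0$ and $C^*=0$.
\end{proof}

The three cases can be told apart explicitly.

\begin{cor}\label{criterion}
The number $C^*$ has the same sign as
\[
D=\kappa\Bigl(j_1-j_2\frac{\rho_2}{1-\rho_2}\Bigr)
+\int_0^1(1-2x)c(x)\dd x.
\]
In particular, $\rho_1=1$ is optimal if and only if $D=0$. In that case
$j_1\leq j_2\rho_2/(1-\rho_2)$, with equality if and only if $c$ is
constant on $(0,1)$.
\end{cor}

\begin{proof}
Since $Z(0)=1$ and $Z'(0)=\frac12$, we have $\Phi'(0)=-D/2$, and Lemma
\ref{sign} applies. The integral in $D$ equals
$\int_0^{1/2}(1-2x)(c(x)-c(1-x))\dd x$. It is nonnegative, and vanishes
exactly when $c$ is constant on $(0,1)$.
\end{proof}

\section{The second definition of $p_2$}\label{Other}

The probability $p_2^\circ=\lim_{t\to\infty}\Pr\{L_t>L\}$ exceeds $p_2$,
because the level can pass $L$ during a $B_1$-service. We show that
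using it changes only the constant $\beta$. For this we quote the
Choquet--Deny theorem \cite{CD}: if the support of a probability
distribution $(f_i)$ on $\mathbb Z$ generates the group $\mathbb Z$,
then every bounded solution of $y_j=\sum_if_iy_{j-i}$, $j\in\mathbb Z$,
is constant.

\begin{prop}
Under the assumptions of Theorem \ref{limits},
\[
L(p_2^\circ-p_2)\to
\frac{m^2\widetilde\rho_{1,2}}{2}\cdot\frac{e^\theta}{Z(\theta)}.
\]
Consequently, Proposition \ref{objective} and Theorem \ref{main} remain
true if $p_2$ is replaced by $p_2^\circ$ in \eqref{J} and $\beta$ by
$\beta+\frac12j_2m^2\widetilde\rho_{1,2}$ in \eqref{Phi}.
\end{prop}

\begin{proof}
Extend $u_n$ as in the proof of Theorem \ref{limits}, and put $u_n=0$
for $n\leq0$. Counting the time spent above $L$ during $B_1$-services as
in Lemma \ref{crossing}, we get
\[
p_2^\circ-p_2=\frac{\rho_1}{N}
\Bigl(\Pr\{\varsigma>L\}+\sum_{j\geq0}u_{L-j}\Pr\{Y>j\}\Bigr).
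\]
Here $\Pr\{Y>j\}=O(j^{-2})$ uniformly in large $L$, and
$\E Y\to m^2\widetilde\rho_{1,2}/2$. In view of \eqref{N}, it suffices
to show that every subsequence has a further one along which
$\max_{n\leq2L}u_n$ is bounded and $u_{L-j}\to me^\theta/\kappa$ for
each $j$.

We may assume that $a_j\to f_j$ for each $j\geq0$. Since $a_j=O(j^{-3})$
uniformly, \eqref{moments} gives $\sum f_j=1$ and $\sum jf_j=\kappa>0$.
As $f_j$ is non-increasing, $f_1>0$. Put $h_j=\sum_{i>j}a_i$, so that
$h_j=O(j^{-2})$ uniformly and $\sum h_j\to\kappa$. Summing
\eqref{renewal} over the indices $1,\ldots,n$ yields
\begin{equation}\label{summed}
\sum_{j\geq0}h_ju_{n-j}
=\E(\varsigma\wedge n)+(\rho_1-1)\sum_{k\leq n}u_k.
\end{equation}
By \eqref{sums}, the right-hand side is bounded uniformly for $n\leq2L$.
Since $h_0\geq a_1\to f_1>0$, the same is true of $u_n$. So we may also
assume that $u_{L+j}\to y_j$ for each $j\in\mathbb Z$, with $(y_j)$
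bounded. Dominated convergence in \eqref{renewal} gives
$y_j=\sum_if_iy_{j-i}$, and hence $y_j$ equals a constant $y$. Letting
$n=L\to\infty$ in \eqref{summed}, we obtain
$\kappa y=m+m\theta Z(\theta)=me^\theta$, as required.

The last assertion follows because Lemma \ref{sign} allows any
$\beta>0$, and a bound on $J$ still gives
$p_2\leq p_2^\circ=O(1/L)$.
\end{proof}

\section{Example of linear costs}\label{Example}

Return to the objective function \eqref{J}, and let the costs fall
linearly from $c_1=\overline c$ to $c_L=\underline c$, both fixed. Then
$c(x)=\overline c-(\overline c-\underline c)x$, and the integral in
Corollary \ref{criterion} equals $(\overline c-\underline c)/6$. Thus
$\rho_1=1$ is optimal exactly when
\[
j_2\frac{\rho_2}{1-\rho_2}=j_1+\frac{\overline c-\underline c}{6\kappa}.
\]
The numerical example of \cite{A09} has $\varsigma\equiv1$ and
$\widetilde\rho_{1,2}=1$, so that $\kappa=\frac12$, together with
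$j_1=1$, $\rho_2=\frac12$, $\overline c=2$ and $\underline c=1$. The
condition becomes $j_2=\frac43$, in agreement with the value
$j_2\approx1.34$ computed there.

\end{document}
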